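\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem*{theorem}{Theorem}
\newcommand{\e}{{\rm e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bv}{\mathbf{v}}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{From Hadamard's Inequality to the Volume of a Metric Ball in the Unitary Group: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wei, Pitaval, Corander and Tirkkonen showed that the normalized volume of a chordal ball in the unitary group $U(n)$ is asymptotically a difference of two error functions. We give a short proof, with absolute error at most $(4/n)(10/n)^{n/4}$ for every dimension and every radius. It consists of two estimates for a Toeplitz determinant of Bessel functions. The first is obtained by differentiating the columns of the determinant, and gives both its Gaussian limit and the exactly Gaussian moments up to order $2n+1$. The second is obtained by rotating a line of integration, and gives its decay. No representation theory, Szeg\H{o} theorem, Fredholm determinant or bound on Bessel functions is used. The error bound is super-exponential, although its exponent is not optimal.
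\end{abstract}

\begin{IEEEkeywords}
Random matrix theory, Toeplitz determinants, unitary group, volume of metric balls.
\end{IEEEkeywords}

\section{Introduction}
Packing and covering bounds for unitary codes are expressed through the Haar measure of a metric ball~\cite{Henkel,Han}. For the chordal distance, Wei, Pitaval, Corander and Tirkkonen~\cite{Wei} wrote this measure as a single integral involving an $n\times n$ Toeplitz determinant $D_n(\nu)$. Their main result, an asymptotic volume formula, comes from the limit $D_n(\nu)\to\e^{-\nu^2/16}$. They derived this limit from zonal polynomials and, separately, from Szeg\H{o}'s strong limit theorem, and remarked that an elementary proof appeared difficult. They also showed that the underlying random variable has Gaussian moments up to order $2n+1$, and quoted a convergence rate $\mathcal{O}(n^{-cn})$, for some $c>0$, from Johansson~\cite{J97}.

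Several other routes to these facts are known. The moments can be computed from characters~\cite{DS}, from cumulant identities~\cite{HR}, or by integration by parts on the group~\cite{PV}. The limit follows from the Borodin--Okounkov formula~\cite{BO}, which has short operator-theoretic proofs~\cite{BasorWidom,BW}. The recent approach of Klich and Rajagopal~\cite{KR} combines a half-line Fredholm determinant with a trace-norm decoupling estimate. None of this by itself gives a super-exponential rate for the volume, which requires control of $D_n(\nu)$ for large $\nu$ as well. The proofs of such a rate by Johansson and Lambert~\cite{JL} and by Courteaut, Johansson and Lambert~\cite{CJL}, which refine~\cite{J97}, treat three ranges of $\nu$. In~\cite{CJL}, which covers the present determinant, these are handled in turn by the Borodin--Okounkov formula, by a change of variables, and by Hadamard's inequality, each together with estimates of Bessel functions.

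In this paper we prove the limit, the moment identities and the volume formula, with absolute error at most $(4/n)(10/n)^{n/4}$, from two observations. First, a linear relation among the shifted columns of the Toeplitz matrix shows that $D_n$ satisfies the differential equation of the Gaussian, up to the tail of an exponential series. Second, in the variables $\tan(\theta_j/2)$ a rotation of the contour leaves the modulus of the Vandermonde factor unchanged, so the decay of $D_n$ reduces to an inequality in one variable. The two resulting estimates overlap, and no intermediate range is left. Apart from the joint eigenvalue density, the tools are Hadamard's inequality, Cauchy's theorem and Fourier inversion.

Both steps have precedents. Removing one factor of the symbol is the Wiener--Hopf device that also underlies~\cite{BasorWidom,BW}, and differentiating by columns is familiar from Wronskians. Deforming the contour to bound $D_n$ is Johansson's idea~\cite{J97}. The further reduction to a positive weight and then to a one-dimensional integral appears in~\cite[Sec.~2.4]{JL}. The tangent substitution is the classical Cayley transform. What we add is the approximate differential equation, and a choice of deformation that produces no two-particle error terms. The gain is in simplicity only: \cite{CJL} proves a smaller error bound, of order $1/n!$ up to polynomial factors, and~\cite{J97,JL} cover more general statistics.

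Section~\ref{sec:problem} fixes the notation and Section~\ref{sec:vol} contains the proof. Section~\ref{sec:app} gives a consequence for codes of fixed rate, and Section~\ref{sec:con} concludes. The Appendix recalls the determinant facts that we use.

\section{Problem Statement}\label{sec:problem}

\subsection{Volume of a Metric Ball}
Let $n\geq1$, let $\mu$ be the Haar probability measure on $U(n)$, and write $\E$ for the corresponding expectation. We are interested in the measure of
\begin{equation}
B(r)=\left\{\mathbf{U}\in U(n)~\big|~\|\mathbf{U}-\mathbf{I}_n\|_{\rm F}\leq r\right\},\qquad 0\leq r\leq2\sqrt n .
\end{equation}
By Weyl's formula~\cite{Mehta}, the eigenangles $\theta_1,\dots,\theta_n\in[-\pi,\pi]$ of $\mathbf{U}$ have the joint density
\begin{equation}\label{eq:weyl}
\frac{1}{n!(2\pi)^n}\prod_{j<k}\left|\e^{\imath\theta_j}-\e^{\imath\theta_k}\right|^2 .
\end{equation}
Put
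\begin{equation}
X=\frac12\sum_{j=1}^n\cos\theta_j,\qquad D_n(\nu)=\E\,\e^{\imath\nu X}.
\end{equation}
Since $\|\mathbf{U}-\mathbf{I}_n\|_{\rm F}^2=2n-4X$ and $|X|\leq n/2$,
\begin{equation}\label{eq:prob}
\mu(B(r))=\mathbb{P}\left(\frac n2-\frac{r^2}{4}\leq X\leq\frac n2\right).
\end{equation}
The map $\mathbf{U}\mapsto-\mathbf{U}$ shows that $X$ is symmetric, so $D_n$ is real and even. Moreover $X$ has no atoms, because its level sets in $[-\pi,\pi]^n$ have measure zero.

\subsection{Gaussian Approximation}
Let $Z$ be Gaussian with mean $0$ and variance $1/8$. Its characteristic function is $\e^{-\nu^2/16}$. The approximation to~(\ref{eq:prob}) found in~\cite{Wei} is
\begin{equation}\label{eq:V}
V_n(r)=\mathbb{P}\left(\frac n2-\frac{r^2}{4}\leq Z\leq\frac n2\right)=\frac12\erf(n)-\frac12\erf\left(n-\frac{r^2}{2}\right),
\end{equation}
where $\erf(x)=\frac{2}{\sqrt\pi}\int_0^x\e^{-t^2}\dd t$. The problem is to show that $\mu(B(r))-V_n(r)$ tends to zero super-exponentially fast, uniformly in $r$. A statement that is uniform in $r$ has to concern the difference rather than the ratio: for fixed $n\geq2$ and $r\to0$, the two quantities are of order $r^{n^2}$ and $r^2$, respectively.

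\section{Volume Calculations}\label{sec:vol}

\subsection{Exact Volume}
If $Y$ is a symmetric random variable without atoms and with characteristic function $\psi$, L\'evy's inversion formula~\cite{Feller} states that
\begin{equation}\label{eq:levy}
\mathbb{P}(y_1\leq Y\leq y_2)=\frac1\pi\int_0^\infty\frac{\sin(y_2\nu)-\sin(y_1\nu)}{\nu}\,\psi(\nu)\dd\nu,\qquad y_1\leq y_2 .
\end{equation}
To compute the characteristic function of $X$, set
\begin{equation}\label{eq:f}
f(z)=\e^{a(z+1/z)}=\sum_{m\in\mathbb{Z}}f_mz^m,\qquad a=\frac{\imath\nu}{4}.
\end{equation}
Then $\e^{\imath\nu X}=\prod_jf(\e^{\imath\theta_j})$, and $f_m=\imath^mJ_m(\nu/2)$ by the generating function of the Bessel functions. Heine's identity~(\ref{eq:heine}) gives
\begin{equation}\label{eq:toeplitz}
D_n(\nu)=\det\left(f_{j-k}\right)=\det\left(J_{j-k}\left(\frac\nu2\right)\right),\qquad j,k=0,\dots,n-1,
\end{equation}
since the row factors $\imath^j$ cancel the column factors $\imath^{-k}$. By~(\ref{eq:prob}) and~(\ref{eq:levy}) we recover the exact formula of~\cite{Wei},
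\begin{equation}\label{eq:exact}
\mu(B(r))=\frac1\pi\int_0^\infty\frac{\sin\frac{n\nu}{2}+\sin\left(\left(\frac{r^2}{4}-\frac n2\right)\nu\right)}{\nu}\det\left(J_{j-k}\left(\frac\nu2\right)\right)\dd\nu .
\end{equation}

\subsection{Asymptotic Volume}
We will prove that, for all $n\geq1$ and $\nu>0$,
\begin{align}
\left|D_n(\nu)-\e^{-\nu^2/16}\right|&\leq2\sum_{m\geq n+2}\frac{(\nu/4)^m}{m!},\label{eq:A}\\
\left|D_n(\nu)\right|&\leq\left(\frac{\pi}{\sqrt{n^2+\nu^2}-n}\right)^{n/2}.\label{eq:B}
\end{align}
The first estimate already gives $D_n(\nu)\to\e^{-\nu^2/16}$, that is, $\det(J_{j-k}(x))\to\e^{-x^2/4}$ for real $x$. It is effective for $\nu\ll n$, and the second is effective for $\nu\gg\sqrt n$.

\subsection*{Asymptotics of $D_n(\nu)$ via Differentiation of Columns}
For $k\in\mathbb{Z}$, let $\bv_k=(f_{j-k})_{j=0}^{n-1}$ be the column of coefficients of $1,z,\dots,z^{n-1}$ in $z^kf(z)$, and define
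\begin{equation}
L_k=\det(\bv_k,\bv_1,\dots,\bv_{n-1}).
\end{equation}
Thus $L_0=D_n(\nu)$, while $L_k=0$ for $1\leq k\leq n-1$. Since $|f|=1$ on the unit circle, Parseval's identity shows that each $\bv_k$ has Euclidean norm at most $1$. By Hadamard's inequality,
\begin{equation}\label{eq:L}
|L_k|\leq1\qquad\text{for all }k.
\end{equation}

From $\partial_af=(z+1/z)f$ we have $\partial_a\bv_k=\bv_{k-1}+\bv_{k+1}$. When $L_0$ is differentiated column by column, all terms but two have a repeated column, so
\begin{equation}\label{eq:diff}
\partial_aL_0=\det(\bv_{-1},\bv_1,\dots,\bv_{n-1})+\det(\bv_0,\dots,\bv_{n-2},\bv_n)=2L_{-1}.
\end{equation}
The two determinants are equal because $f_m=f_{-m}$, so that reversing the order of both rows and columns turns one matrix into the other.

The function $z^{-1}\e^{-az}f(z)=z^{-1}\e^{a/z}$ contains only negative powers of $z$. Expanding $\e^{-az}$ and reading off the coefficients of $1,\dots,z^{n-1}$, we obtain
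\begin{equation}\label{eq:relation}
\sum_{m\geq0}\frac{(-a)^m}{m!}\bv_{m-1}=\mathbf{0},\qquad\text{hence}\qquad
L_{-1}=aL_0-\sum_{m\geq n+1}\frac{(-a)^m}{m!}L_{m-1},
\end{equation}
by linearity of the determinant in its first column. With $a=\imath\nu/4$, equations~(\ref{eq:diff}) and~(\ref{eq:relation}) become
\begin{equation}\label{eq:ode}
D_n'(\nu)+\frac\nu8D_n(\nu)=H(\nu),\qquad H(\nu)=-\frac\imath2\sum_{m\geq n+1}\frac{(-a)^m}{m!}L_{m-1}.
\end{equation}
As $D_n(0)=1$, it follows that
\begin{equation}\label{eq:solved}
D_n(\nu)-\e^{-\nu^2/16}=\int_0^\nu\e^{-(\nu^2-s^2)/16}H(s)\dd s .
\end{equation}
By~(\ref{eq:L}), the integrand has modulus at most $\frac12\sum_{m\geq n+1}(s/4)^m/m!$. Integrating this bound proves~(\ref{eq:A}).

The mock-Gaussian property is contained in the same identity. As $\nu\to0$, we have $f_m=\mathcal{O}(\nu^{|m|})$ by~(\ref{eq:f}). Each term in the expansion of the determinant $L_k$ is a product of coefficients whose indices add up to $-k$, so $L_k=\mathcal{O}(\nu^k)$ for $k\geq0$. Use this for the terms $n+1\leq m\leq2n$ of~(\ref{eq:ode}), and use~(\ref{eq:L}) for the others. This gives $H(\nu)=\mathcal{O}(\nu^{2n+1})$, so the difference~(\ref{eq:solved}) is $\mathcal{O}(\nu^{2n+2})$. Comparing Taylor coefficients,
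\begin{equation}\label{eq:moments}
\E X^k=\E Z^k,\qquad 0\leq k\leq2n+1 .
\end{equation}

\subsection*{Decay of $D_n(\nu)$ via Rotation of the Contour}
Substitute $x_j=\tan(\theta_j/2)$. Since
\[
\left|\e^{\imath\theta_j}-\e^{\imath\theta_k}\right|^2=\frac{4(x_j-x_k)^2}{(1+x_j^2)(1+x_k^2)},\qquad
\dd\theta_j=\frac{2\dd x_j}{1+x_j^2},\qquad
\frac{\cos\theta_j}{2}=\frac{1}{1+x_j^2}-\frac12,
\]
the density~(\ref{eq:weyl}) becomes $C_n\Delta(x)^2\prod_j(1+x_j^2)^{-n}$, where $\Delta(x)=\prod_{j<k}(x_j-x_k)$ and $C_n>0$ is a constant. Therefore
\begin{equation}\label{eq:cayley}
D_n(\nu)=\e^{-\imath n\nu/2}\,C_n\int_{\mathbb{R}^n}\Delta(x)^2\prod_{j=1}^nw(x_j)\dd x_j,\qquad
w(x)=\frac{\e^{\imath\nu/(1+x^2)}}{(1+x^2)^n}.
\end{equation}
Choose $\beta\in(0,\pi/2)$ with $\tan\beta=\nu/n$, and put
\begin{equation}
h=h(\nu)=\nu\sin\beta-n(1-\cos\beta)=\sqrt{n^2+\nu^2}-n .
\end{equation}
Expanding $\Delta(x)^2$ writes~(\ref{eq:cayley}) as a finite linear combination of products of integrals $\int_{\mathbb{R}}x^lw(x)\dd x$ with $0\leq l\leq2n-2$. Each integrand is holomorphic away from $\pm\imath$ and is $\mathcal{O}(|x|^{-2})$ at infinity. By Cauchy's theorem we may therefore replace every $x_j$ in~(\ref{eq:cayley}) by $\e^{-\imath\beta/2}x_j$. By homogeneity, this multiplies $\Delta(x)^2\prod_j\dd x_j$ by a constant of modulus one, so only $w$ has to be estimated.

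For real $x=\tan(\theta/2)$, let
\[
q=\left|1+\e^{-\imath\beta}x^2\right|^2=(1+x^2)^2-2(1-\cos\beta)x^2 .
\]
Using first $1+u\leq\e^u$ and then $q\leq(1+x^2)^2$, we find
\begin{align}
(1+x^2)^n\left|w\left(\e^{-\imath\beta/2}x\right)\right|
&=\left(1+\frac{2(1-\cos\beta)x^2}{q}\right)^{n/2}\exp\left(-\frac{\nu x^2\sin\beta}{q}\right)\nonumber\\
&\leq\e^{-hx^2/q}\leq\e^{-\frac h4\sin^2\theta}.
\end{align}
Take absolute values in the rotated integral and return to the angles. Together with Hadamard's inequality in the form~(\ref{eq:positive}), this gives
\begin{equation}
|D_n(\nu)|\leq\E\prod_{j=1}^n\e^{-\frac h4\sin^2\theta_j}\leq\left(\frac1\pi\int_{-\pi/2}^{\pi/2}\e^{-\frac h4\sin^2\theta}\dd\theta\right)^n .
\end{equation}
As $|\sin\theta|\geq2|\theta|/\pi$ on this interval, the expression in parentheses is at most $\frac1\pi\int_{\mathbb{R}}\e^{-h\theta^2/\pi^2}\dd\theta=\sqrt{\pi/h}$. This proves~(\ref{eq:B}).

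\subsection*{Asymptotic Volume Formula}
The two estimates combine to give the main result of~\cite{Wei}, with an explicit rate.

\begin{theorem}
For every $n\geq1$ and $0\leq r\leq2\sqrt n$,
\begin{equation}\label{eq:main}
\left|\mu(B(r))-\frac12\erf(n)+\frac12\erf\left(n-\frac{r^2}{2}\right)\right|\leq\frac4n\left(\frac{10}{n}\right)^{n/4}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Applying~(\ref{eq:levy}) to $X$ and to $Z$, we bound the left side by
\begin{equation}\label{eq:error}
\frac2\pi\int_0^\infty\left|D_n(\nu)-\e^{-\nu^2/16}\right|\frac{\dd\nu}{\nu}.
\end{equation}
Write $\eta=(10/n)^{n/4}$ and split the integral at $T=2n^{3/4}\leq2n$. For $m\geq n$ we have $(T/4)^m\leq(T/(4n))^n\,n^m$, so~(\ref{eq:A}) gives
\begin{equation}\label{eq:I1}
\int_0^T\left|D_n(\nu)-\e^{-\nu^2/16}\right|\frac{\dd\nu}{\nu}\leq2\sum_{m\geq n+2}\frac{(T/4)^m}{m\cdot m!}\leq\frac2n\left(\frac{\e}{2n^{1/4}}\right)^n\leq\frac{2\eta}{n}.
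\end{equation}
The ratio $h(\nu)/\nu=\tan(\beta/2)$ increases with $\nu$, and $h(T)=T^2/(\sqrt{n^2+T^2}+n)\geq\sqrt n$. Hence $h(\nu)\geq\sqrt n\,\nu/T$ for $\nu\geq T$, and~(\ref{eq:B}) gives
\begin{equation}\label{eq:I2}
\int_T^\infty|D_n(\nu)|\frac{\dd\nu}{\nu}\leq\left(\frac{\pi^2}{n}\right)^{n/4}\int_T^\infty\left(\frac T\nu\right)^{n/2}\frac{\dd\nu}{\nu}\leq\frac{2\eta}{n}.
\end{equation}
Finally, since $1/\nu\leq\nu/T^2$ for $\nu\geq T$, and $\sqrt n\geq\ln n$,
\begin{equation}\label{eq:I3}
\int_T^\infty\e^{-\nu^2/16}\frac{\dd\nu}{\nu}\leq\frac{8}{T^2}\e^{-T^2/16}=\frac{2}{n^{3/2}}\e^{-n^{3/2}/4}\leq\frac{2\eta}{n}.
\end{equation}
Thus~(\ref{eq:error}) is at most $12\eta/(\pi n)\leq4\eta/n$.
\end{IEEEproof}

The rate in~\cite{J97} is stated in total variation. For $X$ and $n\geq3$, that form follows as well. Without the factor $1/\nu$, the integrals~(\ref{eq:I1})--(\ref{eq:I3}) are at most $2T\eta/n$, $2T\eta/(n-2)$ and $2T\eta/n$, with sum at most $10T\eta/n$. By Fourier inversion, $X$ has a density $p_X$ that differs from the density $p_Z$ of $Z$ by at most $10T\eta/(\pi n)$ everywhere. Since $p_X$ vanishes outside an interval of length $n$,
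\begin{equation}
\sup_{A\ \text{Borel}}\left|\mathbb{P}(X\in A)-\mathbb{P}(Z\in A)\right|=\int_{\mathbb{R}}\max(p_X-p_Z,0)\dd x\leq7n^{3/4}\left(\frac{10}{n}\right)^{n/4}.
\end{equation}

\section{Application to Coding Theory}\label{sec:app}
The rate of a finite code $\mathcal{C}\subset U(n)$ is $\frac1n\log_2|\mathcal{C}|$. Fix $R>0$ and choose $\rho_n$ with $\mu(B(\rho_n))=2^{-nR}$. If a code is maximal among those with all distances greater than $\rho_n$, the balls of radius $\rho_n$ about its codewords cover the group. Its rate is therefore at least $R$, which is the Gilbert--Varshamov bound.

The volume $2^{-nR}$ is exponentially small, so a central limit theorem alone does not locate $\rho_n$. The error in~(\ref{eq:main}), however, is $o(2^{-nR})$, and so is $1-\erf(n)$. With $s=n-\rho_n^2/2$ we obtain
\[
1-\erf(s)=2^{1-nR}(1+o(1)).
\]
In particular $s\to\infty$, and $1-\erf(s)\sim\e^{-s^2}/(s\sqrt\pi)$ gives $s^2=nR\ln2+\mathcal{O}(\ln n)$. Hence, for fixed $R$ and $n\to\infty$,
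\begin{equation}
\rho_n^2=2n-2\sqrt{nR\ln2}+\mathcal{O}\left(\frac{\ln n}{\sqrt n}\right).
\end{equation}

The approximation $V_n(r)$ is also applied in~\cite{Wei} when $r^2=\lambda n$ with $0<\lambda<2$ fixed. There it is exponentially small in $n^2$, far below the error in~(\ref{eq:main}), and we make no claim about its relative accuracy.

\section{Conclusion}\label{sec:con}
One linear relation among shifted columns gives the Gaussian limit of the Bessel--Toeplitz determinant and the mock-Gaussian moments. One rotation of the contour gives its decay. Together they prove the asymptotic volume formula of~\cite{Wei}, with an absolute error that is super-exponentially small in the dimension and uniform in the radius.

\appendix[Heine's Identity and Hadamard's Inequality]
Let $g$ be a continuous function on the unit circle with Fourier coefficients $g_m$. The product in~(\ref{eq:weyl}) is a Vandermonde determinant times its complex conjugate. Expanding both over the permutations $\sigma,\tau$ of $\{0,\dots,n-1\}$ and integrating gives Heine's identity,
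\begin{equation}\label{eq:heine}
\E\prod_{j=1}^ng\left(\e^{\imath\theta_j}\right)=\frac{1}{n!}\sum_{\sigma,\tau}\sgn(\sigma)\sgn(\tau)\prod_{j=0}^{n-1}g_{\sigma(j)-\tau(j)}=\det\left(g_{j-k}\right)_{j,k=0}^{n-1}.
\end{equation}

Hadamard's inequality states that the modulus of a determinant is at most the product of the Euclidean norms of its columns. Applied to the square root of a positive definite matrix, it bounds the determinant of that matrix by the product of its diagonal entries. If $g>0$, then $(g_{j-k})$ is the Gram matrix of $1,z,\dots,z^{n-1}$ for the weight $g$, so it is positive definite. Consequently,
\begin{equation}\label{eq:positive}
\E\prod_{j=1}^ng\left(\e^{\imath\theta_j}\right)\leq g_0^n=\left(\frac{1}{2\pi}\int_{-\pi}^{\pi}g\left(\e^{\imath\theta}\right)\dd\theta\right)^n,\qquad g>0 .
\end{equation}

\end{document}
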